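\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\QED}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\lH}{\underline{H}}
\newcommand{\uH}{\overline{H}}
\newcommand{\uphi}{\overline{\varphi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf A Characterization of the Good Large Deviation Rate Functions of Real Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We determine which functions with compact level sets are large deviation rate functions for the arithmetic means of a real stationary source, and which of them belong to ergodic sources. Neither mixing nor convexity is assumed. The criterion is a condition on the chords of deterministic paths. For ergodic sources and functions $H$ of superlinear growth it is explicit: $H$ must vanish at the mean $m$, be monotone on either side of $m$, and satisfy
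\[
\min\{H(z),(1-\lambda)H(y)\}\le\lambda H(x)
\]
whenever $0<\lambda<1$ and $m$ lies between $y$ and $z=\lambda x+(1-\lambda)y$. For cumulatively tight ergodic sources we also characterize the pairs of lower and upper information-spectrum rate functions that have the same zeros. The chord criterion extends to $\R^d$ when the components of the zero set are star-shaped. Finally, we find the necessary and sufficient condition under which a finite limiting cumulant generating function forces the rate function of a real ergodic source to be of Cram\'er--G\"artner--Ellis type.

\section{Introduction}

This paper asks which functions can be large deviation rate functions of stationary sources. Most large deviation theorems start from a dependence structure and compute a rate function. We are interested in the restrictions that remain when nothing is assumed except stationarity, or stationarity and ergodicity.

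The question comes from the information-spectrum (IS) approach of Han \cite{han}. He attaches a lower and an upper rate function to an arbitrary sequence of random variables. Under a tightness assumption, he shows that the lower one is the Fenchel--Legendre transform of the cumulant generating function exactly when it is closed and convex. In his examples, nonconvexity is produced by giving up ergodicity, and a gap between the two functions by giving up stationarity. We shall see that both phenomena are common among stationary ergodic sources. Stationarity does, however, impose a weak substitute for convexity, and we identify it exactly.

Earlier work gives sufficient conditions and individual examples. Bryc \cite{bryc} and Bryc and Dembo \cite{bd} prove the large deviation principle (LDP) under strong mixing assumptions. Bryc and Smolenski \cite{bs} construct a bounded function of a Markov chain whose means converge exponentially fast but satisfy no LDP. Nonconvex rate functions arise for mixtures (Dinwoodie and Zabell \cite{dinz}). For general sequences, Borovkov \cite{bor} has recently given necessary conditions and sufficient conditions for the local LDP in terms of truncated cumulant generating functions.

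Some related inverse problems have been solved. Thouvenot and Weiss \cite{tw} show that every probability law on $\R$ is a limit of normalized sums of an ergodic process, and Aaronson and Weiss \cite{aw} treat positive processes. Kucherenko and Quas \cite{kq} characterize pressure functions of continuous potentials on full shifts, for inverse temperatures bounded away from zero. We know of no previous characterization of the rate functions of stationary sources. Our constructions use two familiar ideas. One is to write prescribed blocks on towers, as in \cite{aw,bs,tw}. The other is that a subadditive function bounds its own increments, which is used for envelope processes in queueing theory (cf.\ Chang \cite{chang}).

In Section \ref{sec:crit} we state the two main theorems and prove their necessity parts. Theorem \ref{thm:chord} characterizes all good rate functions of real stationary sources and of real ergodic sources. Theorem \ref{thm:pair} gives explicit inequalities that characterize the pairs of IS rate functions with a common zero set, for cumulatively tight ergodic sources.

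In Section \ref{sec:ex} we give examples. In particular, the Curie--Weiss double well is not the rate function of any stationary source.

In Section \ref{sec:gen} we extend the first theorem to $\R^d$, assuming that the components of the zero set are star-shaped. Under the same assumption we find the best improvement of a large deviation upper bound that follows from stationarity.

In Section \ref{sec:cgf} we return to Han's question of when the rate function is of Cram\'er--G\"artner--Ellis type. For real ergodic sources we determine all finite cumulant generating functions that force this conclusion.

Section \ref{sec:proofs} contains the constructions that prove sufficiency.

\section{A General Criterion for Stationary Sources}\label{sec:crit}

A {\em stationary source} is a strictly stationary sequence $\{X_k\}_{k\in\Z}$ of real random variables. An {\em ergodic source} is a stationary source that is ergodic. Put $S_0=0$, $S_k-S_{k-1}=X_k$ for $k\in\Z$, and $Z_n=S_n/n$. By a {\em system} we mean an invertible ergodic measure-preserving transformation $T$ of a nonatomic Lebesgue probability space. A source is {\em realized} on the system if $X_k=X_0\circ T^k$.

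\begin{definition}[IS rate functions \cite{han}]\label{def:is}
\begin{align*}
\lH(R)&=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-R|<\delta\}},\\
\uH(R)&=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log\frac1{\Pr\{|Z_n-R|<\delta\}}.
\end{align*}
\end{definition}

Both functions are lower semicontinuous. A function $H\not\equiv\infty$ with values in $[0,\infty]$ is {\em good} if the sets $\{H\le c\}$, $c<\infty$, are compact. The source satisfies the LDP with rate function $H$ if $H$ is lower semicontinuous and, for every Borel set $\Gamma$, all limit points of $\frac1n\log\Pr\{Z_n\in\Gamma\}$ lie between $-\inf_{\Gamma^\circ}H$ and $-\inf_{\overline\Gamma}H$. It is {\em $E$-tight} (exponentially tight) if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\log\Pr\{|Z_n|>K\}=-\infty .
\]
We use two standard facts, which also hold in $\R^d$ (\cite[Sections 2 and 4]{han}, \cite[Sections 1.2 and 4.1]{dz}). First, for an $E$-tight source $\lH$ is good and
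\begin{equation}\label{eq:ub}
\limsup_{n\to\infty}\frac1n\log\Pr\{Z_n\in\Gamma\}\le-\inf_\Gamma\lH\qquad(\Gamma\text{ closed}).
\end{equation}
In particular $\lH$ has a zero. Second, the LDP holds with a good rate function $H$ if and only if the source is $E$-tight and $\lH=\uH=H$.

\begin{definition}[Chord condition]\label{def:chord}
A path is an arbitrary function $f:\R\to\R$. Its chord slopes and its cost with respect to $H$ are
\[
f[s,t]=\frac{f(t)-f(s)}{t-s}\quad(s<t),\qquad \|f\|_H=\sup_{s<t}\,(t-s)H(f[s,t]).
\]
We say that $H$ satisfies the chord condition if for every $x$ with $H(x)<\infty$ there is a path $f$ such that $f[0,1]=x$ and $\|f\|_H=H(x)$.
\end{definition}

Thus every deviation must extend to a two-sided path in which no window is more costly than the deviation itself.

\begin{theorem}\label{thm:chord}
Let $H$ be a good function on $\R$.

1) Some stationary source satisfies the LDP with rate function $H$ if and only if $H$ satisfies the chord condition.

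2) Some ergodic source does so if and only if, in addition, $\{H=0\}$ is an interval. In that case the source can be realized on any given system, with any given zero of $H$ as its mean.
\end{theorem}

\noindent{\em Proof of necessity}: We prove both conditions for the function $H=\lH$ of any $E$-tight stationary source, ergodic in the case of 2). The argument is also valid in $\R^d$. Sufficiency is proved in Section \ref{sub:chord}.

\medskip\noindent
a) Let $c=H(x)<\infty$. Fix a finite set $A\subset\R$ containing $0$ and $1$, and let $\eps>0$. For infinitely many $n$,
\[
\Pr\{|Z_n-x|<\eps\}\ge e^{-n(c+\eps)} .
\]
For $s<t$ in $A$, consider the event that the mean of $X_k$ over $\lfloor ns\rfloor<k\le\lfloor nt\rfloor$ is at distance at least $\eps$ from $\{H\le(c+2\eps)/(t-s)\}$. By stationarity and (\ref{eq:ub}), its probability is at most $e^{-n(c+2\eps)+o(n)}$. So for infinitely many $n$ there is a sample point at which $|Z_n-x|<\eps$ and none of these events occurs. At these points the values $S_{\lfloor nt\rfloor}/n$, $t\in A$, stay bounded. Taking limit points as $n\to\infty$ and then as $\eps\to0$, we obtain a function $f$ on $A$ with
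\begin{equation}\label{eq:finite}
f(0)=0,\quad f(1)=x,\quad (t-s)H(f[s,t])\le c\quad(s<t\text{ in }A).
\end{equation}
Put $K_0=\{0\}$ and $K_t=t\,\{H\le c/|t|\}$ for $t\ne0$. These sets are nonempty and compact. For every $A$, (\ref{eq:finite}) defines a nonempty closed subset of $\prod_{t\in\R}K_t$, and these subsets decrease as $A$ increases. By Tychonoff's theorem they have a common point, which is the required path.

\medskip\noindent
b) By $E$-tightness there is $K$ with $\Pr\{|S_n|>Kn\}\le e^{-n}$ for large $n$. Since
\begin{equation}\label{eq:x1}
X_1=S_{n+1}-(S_{n+1}-S_1),
\end{equation}
we have $\Pr\{|X_1|>K(2n+1)\}\le2e^{-n}$ for large $n$. Thus $X_1$ has an exponential tail.

Now let the source be ergodic. Then $Z_n\to m=\E X_1$ almost surely, so $H(m)=0$. Suppose that $\{H=0\}$ is the union of nonempty compact sets $D_1\ni m$ and $D_2$ at distance $3\eps>0$. Let $U$ be the open $\eps$-neighborhood of $D_2$. If $Z_n\in U$, then almost surely there is $k\ge n$ with $Z_k\in U$ and $Z_{k+1}\notin U$. Either $\dist(Z_{k+1},\{H=0\})\ge\eps$, or $|Z_{k+1}-Z_k|\ge\eps$. In the latter case
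\[
|X_{k+1}|=|(k+1)(Z_{k+1}-Z_k)+Z_k|\ge(k+1)\eps-\sup_{R\in U}|R| .
\]
Both possibilities have probability exponentially small in $k$. Hence $\Pr\{Z_n\in U\}$ decays exponentially, which contradicts $H=0$ on $D_2$. So $\{H=0\}$ is connected. \QED

We next give an explicit criterion, which also covers sources with $\lH\ne\uH$. Put
\[
\varphi_n(\theta)=\frac1n\log\E e^{\theta S_n},\qquad \uphi(\theta)=\limsup_{n\to\infty}\varphi_n(\theta).
\]
The source is {\em $C$-tight} (cumulatively tight) if $\uphi(\theta)<\infty$ for all $\theta\in\R$. By Chebyshev's inequality this is equivalent to the definition in \cite{han}. Every bounded source is $C$-tight. We call $H$ {\em superlinear} if $H(R)/|R|\to\infty$ as $|R|\to\infty$.

\begin{remark}\label{rem:ctight}\rm
A stationary source is $C$-tight if and only if it is $E$-tight and $\lH$ is superlinear. The ``only if'' part is Chebyshev's inequality. Conversely, given $\theta$, choose $K$ and $L$ with $3K|\theta|<L<\inf_{|R|\ge K}\lH(R)$. Writing $S_n=S_{n+k}-(S_{n+k}-S_n)$, we get from (\ref{eq:ub}) that $\Pr\{|S_n|\ge3Kk\}\le2e^{-Lk}$ for large $n$ and all $k\ge n$. Summation over $k$ gives $\uphi(\theta)\le3K|\theta|$.
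\end{remark}

\begin{definition}[Valley]
A valley with bottom $m$ is a lower semicontinuous superlinear function $H:\R\to[0,\infty]$ with $H(m)=0$ that is nonincreasing on $(-\infty,m]$ and nondecreasing on $[m,\infty)$.
\end{definition}

\begin{theorem}\label{thm:pair}
Let $H_1\le H_2$ be functions from $\R$ to $[0,\infty]$ with the same zero set. There is a $C$-tight ergodic source with mean $m$ such that $\lH=H_1$ and $\uH=H_2$ if and only if the following two conditions hold.

1) $H_1$ and $H_2$ are valleys with bottom $m$.

2) Whenever $0<\lambda<1$ and $m$ lies in the closed interval between $y$ and $z=\lambda x+(1-\lambda)y$,
\begin{equation}\label{eq:three}
\min\{H_p(z),\,(1-\lambda)H_q(y)\}\le\lambda H_r(x)
\end{equation}
for $(p,q,r)=(1,1,1)$, $(2,1,2)$ and $(1,2,2)$.

In that case the source can be realized on any given system.
\end{theorem}

\begin{remark}\label{rem:zeros}\rm
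For an ergodic source $\uH(m)=0$. So the two zero sets automatically agree when $\lH$ has only one zero, that is, when the means converge exponentially fast. The assumption on zero sets is not used for sufficiency. Nor is it used in proving that $\lH$ is a valley and satisfies (\ref{eq:three}) with $(1,1,1)$.
\end{remark}

\noindent{\em Proof of necessity}: We may take $m=0$. By (\ref{eq:x1}) and the Cauchy--Schwarz inequality, $X_1$ has exponential moments of all orders. Sufficiency is proved in Section \ref{sub:pair}.

\medskip\noindent
a) Let $x>0$. We claim that $\lH(x)$ and $\uH(x)$ are unchanged if the event $\{|Z_n-x|<\delta\}$ in Definition \ref{def:is} is replaced by $\{Z_n>x-\delta\}$. The replacement cannot increase them, so we may assume that they are positive. Since the zero sets agree, we may assume $\lH(x)>0$ in both cases.

Let $0<\delta<x$. If $Z_n>x-\delta$, then almost surely $Z_k>x-\delta\ge Z_{k+1}$ for some $k\ge n$. Either $Z_k<x+\delta$ or $X_{k+1}\le x-2k\delta$. Therefore, for $0<\rho<\lH(x)$ and all small $\delta$,
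\begin{equation}\label{eq:tail}
\Pr\{Z_n>x-\delta\}\le\sum_{k\ge n}\bigl(\Pr\{|Z_k-x|<\delta\}+\Pr\{X_1\le x-2k\delta\}\bigr)=O(e^{-\rho n}).
\end{equation}
This proves the claim for $\lH$.

For $\uH$, consider the moving means $W_k=(S_{k+n}-S_k)/n$, $0\le k<n^2$. Suppose that $W_0>x-\delta$. Then some $W_k$ lies in $(x-\delta,x+\delta)$, or two consecutive ones differ by at least $2\delta$, or all of them are at least $x+\delta$. In the last case $Z_{n^2}\ge x+\delta$. Hence
\begin{align*}
\Pr\{Z_n>x-\delta\}\le{}& n^2\Pr\{|Z_n-x|<\delta\}\\
&+2n^2\Pr\{|X_1|\ge n\delta\}+\Pr\{Z_{n^2}>x-\delta\}.
\end{align*}
The last two terms are superexponentially small in $n$, the final one by (\ref{eq:tail}). This proves the claim for $\uH$.

The symmetric claim holds for $x<0$. Monotonicity on each side of $0$ follows, and together with Remark \ref{rem:ctight} this gives 1).

\medskip\noindent
b) Inequality (\ref{eq:three}) is trivial if $y=0$ or $z=0$. By symmetry let $y<0<z$, so that $x>0$. Put $k=\lfloor\lambda n\rfloor$ and split $S_n$ after $k$ terms. For large $n$, stationarity gives
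\[
\Pr\{Z_k>x-\delta\}\le\Pr\{Z_n>z-2\delta\}+\Pr\{Z_{n-k}<y+\delta\}.
\]
Both $k$ and $n-k$ run through all large integers. Apply $-\frac1n\log$, and use
\begin{align*}
\liminf\min(a_n,b_n)&=\min(\liminf a_n,\liminf b_n),\\
\limsup\min(a_n,b_n)&\ge\min(\limsup a_n,\liminf b_n).
\end{align*}
Letting $\delta\to0$ and using a), we obtain the three cases of (\ref{eq:three}). \QED

Taking $H_1=H_2$ and using Remark \ref{rem:ctight}, we obtain the following.

\begin{corollary}[Full LDP]\label{cor:full}
Let $H$ be a good superlinear function on $\R$. It is the rate function of an ergodic source with mean $m$ if and only if it is a valley with bottom $m$ and
\begin{equation}\label{eq:single}
\min\{H(z),\,(1-\lambda)H(y)\}\le\lambda H(x)
\end{equation}
whenever $0<\lambda<1$ and $m$ lies between $y$ and $z=\lambda x+(1-\lambda)y$.
\end{corollary}

\begin{remark}\label{rem:extra}\rm
The ergodic sources in both theorems can be taken to be functions of an irreducible aperiodic stationary Markov chain with countably many states. In Theorem \ref{thm:pair}, if $H_1=\infty$ outside $[a,b]$ and $a<m<b$, the source can be taken with values in $[a,b]$. If $[a,b]=[0,1]$, there is also a binary ergodic source with the given IS rate functions. These assertions are verified in Section \ref{sec:proofs}.
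\end{remark}

\section{Examples}\label{sec:ex}

In Examples A and B the bottom is $m=0$.

\bigskip\noindent{\em A.\ Nonconvex functions and unequal pairs:}\medskip

If $0$ lies between $y$ and $z=\lambda x+(1-\lambda)y$, then $z$ lies between $0$ and $\lambda x$. So a valley with $H(\lambda x)\le\lambda H(x)$ for all $x$ and all $0<\lambda<1$ satisfies
\begin{equation}\label{eq:star}
H(z)\le\lambda H(x).
\end{equation}
Any two such valleys $H_1\le H_2$ therefore satisfy (\ref{eq:three}). Thus every convex valley is the rate function of an ergodic source, and so is the nonconvex function $\min(R^2,R^4)$. The pair $(R^2/4,R^2/2)$ arises in \cite[Section 3]{han} by alternating between two centered Gaussian sources according to the parity of $n$. We now see that it also belongs to a stationary ergodic source.

\bigskip\noindent{\em B.\ Cusps:}\medskip

Let $H(R)=\sqrt{|R|}$ on $[-1,1]$ and $H=\infty$ elsewhere. Take $x=1$ and $z=\lambda/2$. The left side of (\ref{eq:single}) is of order $\sqrt\lambda$ as $\lambda\to0$, while the right side is $\lambda$. So $H$ belongs to no ergodic source. Its zero set is a point, so by Theorem \ref{thm:chord} it belongs to no stationary source either.

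Now keep $\sqrt R$ on $[0,1]$, but put $H(R)=R^2$ on $[-1,0]$. For $z\le0\le y$, (\ref{eq:star}) holds. Let $y\le0\le z$ and $x\le1$. If $H(z)>\lambda H(x)$, then $z>\lambda^2x$. This gives $|y|<\lambda x$, and hence $H(y)\le\lambda H(x)$. So this function is the rate function of a bounded ergodic source. Whether an upper tail is possible thus depends on the lower tail.

\bigskip\noindent{\em C.\ Double wells:}\medskip

Let $H$ be the rate function of a stationary source, and suppose that $H=\infty$ outside an interval of length $D$. Let $H(x)<\infty$, and take the path $f$ given by the chord condition. All its slopes lie in the interval, so for $t>1$
\[
|f[0,t]-x|\le(1-1/t)D,\qquad H(x)-H(f[0,t])\ge(1-1/t)H(x).
\]
Letting $t\downarrow1$, we see that $H$ has no local minimum with a finite positive value, and that
\[
|H'(x)|\ge H(x)/D
\]
wherever $H$ is differentiable. The rate function of the Curie--Weiss magnetization below the critical temperature, in zero field, has domain $[-1,1]$ and satisfies $H'(0)=0<H(0)$. Hence no stationary source, ergodic or not, has this rate function.

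\section{Note on Vector-Valued Sources}\label{sec:gen}

Definitions \ref{def:is} and \ref{def:chord} make sense for sources and paths with values in $\R^d$. A set is {\em star-shaped} about a point $m$ if it contains the segment from $m$ to each of its points.

\begin{theorem}\label{thm:vector}
Let $H$ be a good function on $\R^d$ such that every connected component of $\{H=0\}$ is star-shaped.

1) $H$ is the rate function of a stationary source if and only if it satisfies the chord condition.

2) $H$ is the rate function of an ergodic source if and only if, in addition, $\{H=0\}$ is connected. The source can then be realized on any given system, and its mean can be any point about which $\{H=0\}$ is star-shaped.
\end{theorem}

Necessity was proved in Section \ref{sec:crit} without the assumption on components. Sufficiency is proved in Section \ref{sub:chord}. The assumption always holds for $d=1$, so Theorem \ref{thm:chord} is a special case. It also holds whenever $H$ has a unique zero. We do not settle the case of arbitrary zero sets for $d\ge2$.

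\begin{corollary}[Best improvement of an upper bound]
Let $J$ be a good function on $\R^d$ whose zero set is nonempty and has star-shaped components. Put
\[
J^\sharp(x)=\inf\{\|f\|_J: f[0,1]=x\}.
\]
Every $E$-tight stationary source with $\lH\ge J$ has $\lH\ge J^\sharp$. Moreover, some stationary source satisfies the LDP with rate function $J^\sharp$.
\end{corollary}

\noindent{\em Proof}: The first assertion holds because $\lH$ satisfies the chord condition and $\|f\|_J\le\|f\|_{\lH}$.

The paths with $f(0)=0$ and $\|f\|_J\le c$ form a compact set in the product topology. So the infimum is attained when finite, and $J^\sharp$ has compact level sets. Clearly $J^\sharp\ge J$, and linear paths show that the two functions have the same zeros. For $s<t$, the path $u\mapsto f(s+(t-s)u)/(t-s)$ has cost $\|f\|_J/(t-s)$. Hence $\|f\|_{J^\sharp}\le\|f\|_J$. Applied to a minimizing path, this gives the chord condition for $J^\sharp$, and Theorem \ref{thm:vector} applies. \QED

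\section{Cumulant Generating Functions and Rate Functions of Ergodic Sources}\label{sec:cgf}

We return to real sources. For a $C$-tight source,
\begin{equation}\label{eq:dual}
\uphi(\theta)=\sup_R\,(\theta R-\lH(R))
\end{equation}
by \cite[Theorem 5.3]{han}. (One inequality is Chebyshev's, and the other follows from (\ref{eq:ub}) and \cite[Lemma 4.3.6]{dz}.) So $\lH$ is the Fenchel--Legendre transform of $\uphi$ exactly when it is convex. To use this criterion one needs information about $\lH$. We now determine when $\uphi$ alone guarantees the conclusion for ergodic sources.

Let $\varphi:\R\to\R$ be convex with $\varphi(0)=0$, and put
\[
I(R)=\sup_\theta\,(\theta R-\varphi(\theta)),\qquad \partial\varphi(\theta)=[\varphi'(\theta-),\varphi'(\theta+)].
\]
Then $I$ is a convex valley with zero set $\partial\varphi(0)$. By Example A and Varadhan's lemma \cite[Theorem 4.3.1]{dz}, some ergodic source has $\varphi_n\to\varphi$ pointwise.

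\begin{definition}[Harmless corner]
A corner of $\varphi$ is a point $\theta_0$ at which $\varphi$ is not differentiable. It is harmless if $\theta_0=0$, or if $\theta_0\ne0$ and $\varphi$ is linear on the half-line that has endpoint $\theta_0$ and contains $0$.
\end{definition}

\begin{theorem}[Reduction theorem for ergodic sources]\label{thm:ge}
For a convex function $\varphi:\R\to\R$ with $\varphi(0)=0$, the following are equivalent.

1) Every ergodic source with $\uphi=\varphi$ has $\lH=I$.

2) Every ergodic source that has $\varphi_n\to\varphi$ and satisfies an LDP has rate function $I$.

3) Every corner of $\varphi$ is harmless.
\end{theorem}

\begin{remark}\rm
The theorem identifies the rate function; it does not assert that an LDP holds. Ergodicity is essential. A mixture of two memoryless Gaussian sources with equal variances and different means has its only corner at $0$, and its rate function is not convex.
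\end{remark}

\noindent{\em Proof}: Clearly 1) implies 2).

\medskip\noindent
a) We show that 3) implies 1). By (\ref{eq:dual}), $\lH\ge I$. The supremum in (\ref{eq:dual}) is attained, and every maximizer lies in $\partial\varphi(\theta)$. Approaching $\theta$ from either side and using lower semicontinuity, we find that both endpoints of $\partial\varphi(\theta)$ are maximizers. Hence $\lH=I$ at these endpoints.

By Remark \ref{rem:zeros}, $\lH$ is a valley and satisfies (\ref{eq:single}). It vanishes at the endpoints of $\partial\varphi(0)$, and so on the whole of this interval.

Next let $\theta_0>0$ be a harmless corner, with $\partial\varphi(\theta_0)=[a,b]$. Then $\varphi(\theta)=a\theta$ for $\theta\le\theta_0$. So $I=\infty$ on $(-\infty,a)$ and $I(R)=\theta_0(R-a)$ on $[a,b]$. The mean of the source is the only zero $a$ of $I$. For $y<a<z<b$, (\ref{eq:single}) with $x=b$ gives
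\[
\lH(z)\le\frac{z-y}{b-y}\,I(b).
\]
Letting $y\uparrow a$, we get $\lH(z)\le I(z)$. Negative corners are treated symmetrically.

Thus $\lH=I$ on $\bigcup_\theta\partial\varphi(\theta)$, which contains the relative interior of $\{I<\infty\}$. Equality extends to all of $\{I<\infty\}$, since $I$ is continuous on that interval and $\lH$ is lower semicontinuous. Outside it both functions are infinite.

\medskip\noindent
b) Suppose that a corner $\theta_0$ is not harmless; we show that 2) fails. By symmetry let $\theta_0>0$. Subtracting a linear function from $\varphi$, we may assume that the largest zero of $I$ is $0$. Then $\partial\varphi(\theta_0)=[a,b]$ with $0\le a<b$.

Take a nonzero $1$-Lipschitz function $\chi$ with values in $[0,1]$ and compact support in $(a,b)$. Put $H=I+\eps\chi$, where $0<\eps<\theta_0$. Then
\begin{equation}\label{eq:slope}
H(x)-H(z)\ge(\theta_0-\eps)(x-z)\qquad(a\le z\le b,\ x\ge z),
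\end{equation}
so $H$ is a valley with bottom $0$. Its Fenchel--Legendre transform is $\varphi$, because $H\ge I$ with equality at the endpoints of every $\partial\varphi(\theta)$. By Theorem \ref{thm:pair} and Varadhan's lemma, it suffices to prove (\ref{eq:single}) for small $\eps$.

Let $\eta>0$ be the minimum of $I$ on the support of $\chi$, and let $y_0\le0$ be the smallest point of $\{I\le\eta\}$. Put
\[
\gamma=\varphi(\theta_0)+\theta_0|y_0| .
\]
We have $\varphi\ge0$ because $I(0)=0$. If $\gamma=0$, then $y_0=0$, so $I=\infty$ on $(-\infty,0)$ by convexity. Then $\varphi$ is nondecreasing and vanishes on $(-\infty,\theta_0]$, and the corner is harmless. Hence $\gamma>0$.

Let $x,y,z,\lambda$ be as in (\ref{eq:single}). By (\ref{eq:star}), $I(z)\le\lambda I(x)\le\lambda H(x)$. This settles the case $\chi(z)=0$. Otherwise $y\le0<z<x$. If $y\ge y_0$, then
\[
H(y)=I(y)\le\eta\le I(z)\le\lambda H(x).
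\]
If $y<y_0$, we use (\ref{eq:slope}), the identity $\lambda(x-z)=(1-\lambda)(z-y)$, and the bound $H(z)\le\theta_0z-\varphi(\theta_0)+\eps$. They give
\begin{align*}
\lambda H(x)-H(z)&\ge(1-\lambda)\bigl[(\theta_0-\eps)(z-y_0)-H(z)\bigr]\\
&\ge(1-\lambda)\bigl[\gamma-\eps(b-y_0+1)\bigr].
\end{align*}
This is positive when $\eps<\gamma/(b-y_0+1)$. \QED

\section{Proofs}\label{sec:proofs}

It remains to prove the sufficiency parts of Theorems \ref{thm:pair} and \ref{thm:vector}. In both constructions the partial sums follow a straight line, apart from rare and widely separated excursions of prescribed shape.

\subsection{A tower lemma}

A {\em family of excursions} is a countable family of functions $F_w:\Z\to\R^d$ and numbers $c_w\ge1$ such that
\begin{equation}\label{eq:family}
|F_w|\le c_w^3,\qquad F_w(l)=0\ \ (|l|>c_w^3),\qquad \#\{w:c_w\le\rho\}\le\rho^3\ \ (\rho\ge1).
\end{equation}

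\begin{lemma}\label{lem:tower}
Given a family of excursions and a system $T$, there are a measurable function $G$, disjoint measurable sets $\Omega_w$ and a constant $\kappa>0$ with the following properties, where $\Delta_n=G\circ T^n-G$ and $\xi=\sum_wc_w1_{\Omega_w}$.

1) $|G|\le\xi^3$, and $\E e^{\theta\xi}<\infty$ for all $\theta<1$. In particular $\Pr\{\xi\ge\rho n\}\le e^{-\rho n+o(n)}$ for $\rho>0$.

2) If $|l|,|l+n|\le2c_w^6$, then $\Delta_n=F_w(l+n)-F_w(l)$ on a subset of $\Omega_w$ of probability $\kappa e^{-c_w}$.

3) If $|\Delta_n(\omega)|>2\sqrt n$, then $\omega\in\Omega_w$ for some $w$ with $c_w^6>n$, and $\Delta_n(\omega)=F_w(l+n)-F_w(l)$ for some $l$.

The same holds for a suitable non-ergodic invertible measure-preserving $T$ that leaves every $\Omega_w$ invariant.
\end{lemma}

\noindent{\em Proof}: We use Alpern's multiple Rokhlin tower theorem in its denumerable form (see \cite{ap}). Let $T$ be an aperiodic automorphism of a Lebesgue probability space, and let $(\pi_h)_{h\ge1}$ be a probability vector with $\gcd\{h:\pi_h>0\}=1$. The theorem provides sets $B_h$ of measure $\pi_h/h$ such that the sets $T^iB_h$, $h\ge1$, $0\le i<h$, partition the space up to a null set. Every system is aperiodic.

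Put $M_w=\lceil2c_w^6\rceil$. By (\ref{eq:family}), $\sum_w(2M_w+1)e^{-\eta c_w}<\infty$ for every $\eta>0$. Choose $\kappa$ with $\kappa\sum_w(2M_w+1)e^{-c_w}<1$. Alpern's theorem gives disjoint towers $\Omega_w$ with levels numbered $-M_w,\dots,M_w$, each level having probability $\kappa e^{-c_w}$. Here the remaining mass is assigned to height $1$, and towers of equal height are obtained by splitting a base.

Let $G=F_w(l)$ on level $l$ of $\Omega_w$, and $G=0$ outside these towers. Properties 1) and 2) follow. If $|\Delta_n(\omega)|>2\sqrt n$, then $|G|>\sqrt n$ at one of the points $\omega$, $T^n\omega$. That point lies on a level $l$ of some $\Omega_w$ with $|l|\le c_w^3$ and $c_w^3>\sqrt n$. Since $|l|+n\le M_w$, the orbit segment between the two points stays within this tower. This proves 3).

For the last assertion, let each level be a single atom, let $T$ permute each tower cyclically, and put the remaining mass on a fixed point. \QED

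One possible system is the shift of the following Markov chain. Its states are the levels, including the tower of height $1$. It climbs each tower, and from the top it enters a new tower with probability proportional to the mass of one level of that tower. This chain is irreducible and aperiodic, and the prescribed masses form its stationary law. Since $G$ vanishes on top and bottom levels, $G-G\circ T^{-1}$ is a function of the present state. Both ergodic constructions below have $X_0=m+G-G\circ T^{-1}$, which gives the first assertion of Remark \ref{rem:extra}.

\subsection{Proof of sufficiency in Theorem \ref{thm:pair}}\label{sub:pair}

We may assume $m=0$.

\medskip\noindent{\em Step 1: Subadditive profiles.}

For $p=1,2$ put $g_p(0)=0$ and $g_p(t)=\max\{v\ge0:|t|H_p(v/t)\le1\}$ for $t\ne0$. Then $0\le g_2\le g_1<\infty$. Since $H_p$ is a valley,
\begin{equation}\label{eq:p1}
v\le g_p(t)\iff|t|H_p(v/t)\le1\qquad(v\ge0,\ t\ne0).
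\end{equation}
It follows that
\begin{equation}\label{eq:p2}
g_p(at)\le a\,g_p(t)\qquad(a\ge1).
\end{equation}
By superlinearity, for every $\eps>0$ there is $K_\eps$ with $|R|\le\eps H_1(R)+K_\eps$ for all $R$. Hence
\begin{equation}\label{eq:p3}
g_1(t)\le\eps+K_\eps|t| .
\end{equation}
We claim that for all real $s,t$,
\begin{equation}\label{eq:sub}
g_1(s+t)\le g_1(s)+g_1(t),\qquad g_2(s+t)\le g_2(s)+g_1(t).
\end{equation}
This is trivial if one of $s,t,s+t$ is zero. If $st>0$, then (\ref{eq:p2}) gives $g_p(s)\ge\frac{s}{s+t}g_p(s+t)$ and likewise for $t$, and we add the two inequalities. The remaining cases follow from
\begin{equation}\label{eq:opp}
g_r(s)\le g_p(s+u)+g_q(-u)\qquad(su>0),
\end{equation}
for the three triples $(p,q,r)$ of the theorem.

Suppose that (\ref{eq:opp}) fails. Write $g_r(s)=v+v'$ with $v>g_p(s+u)$ and $v'>g_q(-u)$, and put
\[
\lambda=\frac s{s+u},\qquad x=\frac{g_r(s)}s,\qquad y=-\frac{v'}u,\qquad z=\frac v{s+u}.
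\]
Then $z=\lambda x+(1-\lambda)y$, and $y,z$ have opposite signs. By (\ref{eq:p1}), $|s|H_r(x)\le1$, whereas $|s+u|H_p(z)>1$ and $|u|H_q(y)>1$. Dividing by $|s+u|$ contradicts (\ref{eq:three}).

\medskip\noindent{\em Step 2: The source.}

For rational $t_0\ne0$ define
\[
h^{(t_0)}(t)=\inf_{a\in\{0\}\cup[1,\infty)}\bigl\{a\,g_2(t_0)+g_1(t-at_0)\bigr\}.
\]
This function is subadditive, because $g_1$ is and $\{0\}\cup[1,\infty)$ is closed under addition. By (\ref{eq:p2}) and (\ref{eq:sub}),
\begin{equation}\label{eq:h}
g_2\le h^{(t_0)}\le g_1,\qquad h^{(t_0)}(at_0)\le a\,g_2(t_0)\quad(a\ge1).
\end{equation}
Put $J_1=1$ and $J_{k+1}=2^{J_k}$. To each block of integers $[J_k,J_{k+1})$ assign either $g_1$ or one of the $h^{(t_0)}$, so that each of these countably many functions is used on infinitely many blocks. Let $h_j$ be the function assigned to the block containing $j$.

Fix $0<\beta\le1$. For $j\ge1$ and $l\in\Z$ put
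\[
\psi_j(l)=\max\{j\,h_j(l/j),\ \beta|l|/j\},\qquad F_j(l)=\min\{\psi_j(l),\beta j^2\}-\beta j^2 .
\]
With $c_j=j$ this is a family of excursions, and $F_j(l)=0$ for $|l|\ge j^3$. Both $\psi_j$ and $\min(\psi_j,\beta j^2)$ are nonnegative and subadditive. Therefore
\begin{equation}\label{eq:incr}
-\psi_j(-n)\le F_j(l+n)-F_j(l)\le\psi_j(n).
\end{equation}
Take $G$ from Lemma \ref{lem:tower} on the given system, and let $X_k=G\circ T^k-G\circ T^{k-1}$. This source is ergodic with mean $0$, and $S_n=\Delta_n$. In particular $\lH(0)=\uH(0)=0$. By property 3), (\ref{eq:incr}) and (\ref{eq:p3}),
\[
|S_n|\le2\sqrt n+(1+K_\eps)n+\eps\xi\qquad\text{for every }\eps>0 .
\]
So the source is $C$-tight by property 1).

\medskip\noindent{\em Step 3: $\lH\ge H_1$ and $\uH\ge H_2$.}

We treat $x>0$; for $x<0$ one uses the left inequality in (\ref{eq:incr}) in the same way. For large $n$, property 3) and (\ref{eq:incr}) show that $Z_n>x$ is possible only on towers $\Omega_j$ with
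\begin{equation}\label{eq:need}
j^6>n\qquad\text{and}\qquad j\,h_j(n/j)>nx .
\end{equation}
Since $h_j\le g_1$, (\ref{eq:p1}) then gives $j\ge nH_1(x)$. By property 1),
\begin{equation}\label{eq:low1}
\liminf_{n\to\infty}\frac1n\log\frac1{\Pr\{Z_n>x\}}\ge H_1(x).
\end{equation}

Next let $\rho$ be rational with $0<\rho<H_2(x)$, and put $t_0=1/\rho$. By (\ref{eq:p1}), $g_2(t_0)<t_0x$. Take $n=J_k^6$, where the $k$th block carries $h^{(t_0)}$ and $k$ is so large that $\rho n<J_{k+1}$. If $j^6>n$ and $j\le\rho n$, then $j$ lies in this block and $n/j=at_0$ with $a\ge1$. By (\ref{eq:h}),
\[
j\,h_j(n/j)\le ja\,g_2(t_0)<nx .
\]
So for these $n$, (\ref{eq:need}) forces $j>\rho n$. Letting $\rho\uparrow H_2(x)$, we obtain
\begin{equation}\label{eq:low2}
\limsup_{n\to\infty}\frac1n\log\frac1{\Pr\{Z_n>x\}}\ge H_2(x),
\end{equation}
which is trivial if $H_2(x)=0$. Apply (\ref{eq:low1}) and (\ref{eq:low2}) at $x-\delta$ and let $\delta\to0$. Lower semicontinuity gives $\lH(x)\ge H_1(x)$ and $\uH(x)\ge H_2(x)$.

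\medskip\noindent{\em Step 4: $\uH\le H_2$ and $\lH\le H_1$.}

Let $x>0$ and $H_2(x)<\rho<\infty$. Put $j=\lceil\rho n\rceil$ and $D(l)=F_j(l+n)-F_j(l)$. Since $h_j\ge g_2$, (\ref{eq:p1}) gives $\psi_j(n)\ge nx$. Hence for large $n$,
\[
D(0)=\min\{\psi_j(n),\beta j^2\}\ge nx,\qquad D(j^3)=0 .
\]
By (\ref{eq:incr}) and (\ref{eq:p3}),
\[
|D(l+1)-D(l)|\le2\max\{\psi_j(1),\psi_j(-1)\}=o(n).
\]
So $D(l)=nx+o(n)$ for some $0\le l\le j^3$. By property 2), for every $\delta>0$ and all large $n$,
\[
\Pr\{|Z_n-x|<\delta\}\ge\kappa e^{-\lceil\rho n\rceil}.
\]
Thus $\uH(x)\le H_2(x)$. If $H_1(x)<\rho<\infty$, the same argument applies to the infinitely many $n$ for which $h_{\lceil\rho n\rceil}=g_1$. Thus $\lH(x)\le H_1(x)$. For $x<0$ we start instead from $D(-n)=-\min\{\psi_j(-n),\beta j^2\}\le nx$. This completes the proof of Theorem \ref{thm:pair}. \QED

We finish the verification of Remark \ref{rem:extra}. Suppose that $H_1=\infty$ outside $[a,b]$, where $a<0<b$ after centering. Take $\beta\le\min(-a,b)$. Then $\psi_j(1)\le b$ and $\psi_j(-1)\le-a$, so $X_k\in[a,b]$ by (\ref{eq:incr}).

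For the binary source, restore the mean $m$, so that $X_k\in[0,1]$, and use a mixing system. Let $U$ be an independent random variable with the Haar distribution on the closed subgroup of $\R/\Z$ generated by $m$. Put
\[
Y_k=\lfloor U+km+G\circ T^k\rfloor-\lfloor U+(k-1)m+G\circ T^{k-1}\rfloor\in\{0,1\}.
\]
This does not depend on the real representative of $U$. The sequence is a factor of the product of an ergodic rotation and a mixing system, so it is stationary and ergodic. Its partial sums differ from $S_n$ by at most $1$, so it has the same IS rate functions.

\subsection{Proof of sufficiency in Theorems \ref{thm:chord} and \ref{thm:vector}}\label{sub:chord}

Let $H$ be as in Theorem \ref{thm:vector}. In each component of $\{H=0\}$ fix a point about which the component is star-shaped, and call it its {\em center}. The main task is to turn a path, which need not be continuous, into a finite excursion without creating costly chords.

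\begin{lemma}\label{lem:close}
Let $\|f\|_H<c<\infty$ and $\eps>0$. There are a center $m$ and a bounded function $F:\R\to\R^d$ with bounded support such that the path $\tilde f(t)=mt+F(t)$ satisfies $\tilde f[0,1]=f[0,1]$ and
\begin{equation}\label{eq:close}
\dist\bigl(\tilde f[s,t],\{H\le c/(t-s)\}\bigr)\le\eps\qquad(t-s\ge\eps).
\end{equation}
\end{lemma}

\noindent{\em Proof}: Put $c_0=\|f\|_H$.

\medskip\noindent{\em Step 1: Long chords.}

Chords of length at least $1$ have slopes in the compact set $\{H\le c_0\}$. The increment over a shorter interval $[s,t]$ is the difference of those over $[s,t+1]$ and $[t,t+1]$. Hence, for some $B$,
\begin{equation}\label{eq:lip}
|f(t)-f(s)|\le B(1+|t-s|).
\end{equation}
Let $\Lambda$ be the set of limit points of $f[s,t]$ as $t-s\to\infty$. It is a nonempty compact subset of $\{H=0\}$.

The set $\Lambda$ is connected. Suppose that it splits into two nonempty compact parts at distance $3\eta>0$. For large $L$, every chord of length at least $L$ has slope within $\eta$ of $\Lambda$. By (\ref{eq:lip}), moving an endpoint of such a chord by at most $1$ changes its slope by $O(1/L)$, which is less than $\eta$ for large $L$. Any two such chords can be enlarged to a common one by finitely many of these moves. So all their slopes are near the same part, a contradiction.

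Let $D$ be the component of $\{H=0\}$ containing $\Lambda$, and let $m$ be its center. Subtracting an affine function from $f$, translating $H$ and adjusting $B$, we may assume $m=0$ and $f(0)=0$. Long chords have slopes near $D$, and the others have bounded increments. So there is $B'$ such that every chord of $f$, with length $\ell_0$ and increment $y_0$, satisfies
\begin{equation}\label{eq:long}
\dist(y_0,\ell_0D)\le\eps\ell_0/8+B'.
\end{equation}

\medskip\noindent{\em Step 2: Slow compression.}

Let $0<\delta\le1/4$, and put
\[
a(u)=\max(1,|u|)^{-\delta},\qquad \tau(u)=a(u)u,\qquad f_1(\tau(u))=a(u)f(u).
\]
The map $\tau$ is an increasing bijection of $\R$, so this defines a path $f_1$. It agrees with $f$ on $[-1,1]$.

Consider a chord of $f_1$ with endpoints $\tau(u)$ and $\tau(v)$, labelled so that $|u|\le|v|$. Let $\ell$ be its length and $y$ its increment from left to right. Let $\ell_0,y_0$ be the same quantities for the chord of $f$ with endpoints $u,v$. With $p=\max(1,|u|)$ and $q=\max(1,|v|)$,
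\[
(a(u)-a(v))\,p\le\delta\int_p^qt^{-\delta}\,dt\le\frac{\delta}{1-\delta}\bigl(|\tau(v)|-|\tau(u)|\bigr)\le2\delta\ell .
\]
Now use the identity
\[
a(v)f(v)-a(u)f(u)=a(v)(f(v)-f(u))-(a(u)-a(v))f(u),
\]
and the same identity with the function $u\mapsto u$ in place of $f$. Since $|u|\le p$ and $|f(u)|\le2Bp$, we obtain
\begin{equation}\label{eq:compare}
|\ell-a(v)\ell_0|\le2\delta\ell,\qquad |y-a(v)y_0|\le4B\delta\ell .
\end{equation}
In particular $\ell_0\ge(1-2\delta)\ell\ge\ell/2$. For $\ell\ge\eps$, this and (\ref{eq:lip}) give
\[
H\Bigl(\frac{y_0}{\ell_0}\Bigr)\le\frac{c_0}{(1-2\delta)\ell},\qquad
\Bigl|\frac y\ell-\frac{y_0}{\ell_0}\Bigr|\le4B\delta+2B\delta\Bigl(1+\frac2\eps\Bigr).
\]
So $f_1$ satisfies (\ref{eq:close}) when $\delta$ is small. Also, for every $\ell>0$, (\ref{eq:long}) and (\ref{eq:compare}) give
\begin{equation}\label{eq:far}
\dist(y,\ell D)\le\Bigl(4B\delta+2\delta\max_{R\in D}|R|+\frac\eps4\Bigr)\ell+a(v)B'\le\frac{\eps\ell}2+a(v)B'
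\end{equation}
when $\delta$ is small. Fix such a $\delta$.

\medskip\noindent{\em Step 3: Cutting off.}

Choose $V\ge1$ with $a(V)B'\le\eps^2/2$, and put $A=\tau(V)$. Let $F=f_1$ on $[-A,A]$. On each side of this interval let $F$ return linearly to $0$, with slope of norm at most $\eps/2$, and then remain $0$.

Chords inside $[-A,A]$ satisfy (\ref{eq:close}) by Step 2. Consider any other chord, with length $\ell^*\ge\eps$ and increment $y^*$. Let $\ell$ be the length of its intersection with $[-A,A]$. If $\ell>0$, this intersection has $A$ or $-A$ as an endpoint, so (\ref{eq:far}) applies with $|v|=V$. Hence, whether or not $\ell>0$,
\[
\dist(y^*,\ell D)\le\frac{\eps\ell}2+\frac{\eps^2}2+\frac{\eps(\ell^*-\ell)}2\le\eps\ell^* .
\]
Since $D$ is star-shaped about $0$, we have $\ell D\subset\ell^*D$. So the slope is within $\eps$ of $D\subset\{H=0\}$, and (\ref{eq:close}) holds. \QED

We now construct the source. Assume that $H$ satisfies the chord condition. Choose a sequence $(x_k,r_k)$ that is dense in $\{(x,r):H(x)<r<\infty\}$. For each $k$ choose a path $f_k$ with $f_k[0,1]=x_k$ and $\|f_k\|_H<r_k$. Put
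\[
\eps_i=\min(1,r_1,\dots,r_i)/i .
\]
For $k\le i$, apply Lemma \ref{lem:close} to $f_k$ with $c=r_k$ and $\eps=\eps_i$. This gives a path $\tilde f_{ik}(t)=m_{ik}t+F_{ik}(t)$.

Choose integers $N_1<N_2<\cdots$ so that $\sqrt{N_i}$ exceeds $i$ and, for every $k\le i$, exceeds $1/r_k$, $\sup|F_{ik}|$ and $\sup\{|t|:F_{ik}(t)\ne0\}$. The indices of {\em stage} $i$ are the pairs $w=(N,k)$ with $N_i\le N<N_{i+1}$ and $k\le i$. For such $w$ put
\[
F_w(l)=N\,F_{ik}(l/N),\qquad c_w=r_kN,\qquad m_w=m_{ik}.
\]
Since $k\le\sqrt N\le c_w$, conditions (\ref{eq:family}) hold.

If $\{H=0\}$ is connected, all the $m_w$ equal its center $m$. In this case apply Lemma \ref{lem:tower} on the given system and put $\mu\equiv m$. Otherwise use the non-ergodic version of the lemma. Then let $\mu=m_w$ on $\Omega_w$, and let $\mu$ be a fixed zero of $H$ elsewhere. In both cases $\mu$ is invariant and takes values in $\{H=0\}$. The source
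\[
X_k=\mu+G\circ T^k-G\circ T^{k-1}
\]
is stationary, with $Z_n=\mu+\Delta_n/n$. In the first case it is ergodic with mean $m$.

\medskip\noindent
a) {\em Lower bound.} For $n\ge N_k$, apply property 2) with $w=(n,k)$ and $l=0$. This is allowed because $n\le c_w^2$. It gives
\[
\Pr\{Z_n=x_k\}\ge\kappa e^{-r_kn}.
\]
The density of the pairs $(x_k,r_k)$ now yields the lower bound of the LDP for every open set.

\medskip\noindent
b) {\em Upper bound.} Let $\Gamma$ be closed and nonempty, and let $0<\rho<\inf_\Gamma H$; if the infimum is $0$ there is nothing to prove. The compact set $\{H\le\rho\}$ is at a positive distance from $\Gamma$. We show that for large $n$, $\xi\le\rho n$ implies $Z_n\notin\Gamma$.

If $|\Delta_n|\le2\sqrt n$, then $Z_n$ is within $2/\sqrt n$ of a zero of $H$. Otherwise, by property 3), the sample point lies in $\Omega_w$ for an index $w=(N,k)$ of some stage $i$, with $c_w^6>n$, and
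\[
Z_n=\tilde f_{ik}\bigl[l/N,(l+n)/N\bigr]\qquad\text{for some }l .
\]
Each stage is finite, so $c_w^6>n$ forces $i\to\infty$ uniformly as $n\to\infty$. Once $i\ge\rho$, the inequality $r_kN=\xi\le\rho n$ gives $n/N\ge r_k/\rho\ge\eps_i$. By (\ref{eq:close}), $Z_n$ is then within $\eps_i\le1/i$ of
\[
\{H\le r_kN/n\}\subset\{H\le\rho\}.
\]
In either case $Z_n\notin\Gamma$ for large $n$. By property 1),
\[
\Pr\{Z_n\in\Gamma\}\le\Pr\{\xi>\rho n\}\le e^{-\rho n+o(n)}.
\]
Letting $\rho\uparrow\inf_\Gamma H$ gives the upper bound. This completes the proof of Theorem \ref{thm:vector}, and hence of Theorem \ref{thm:chord}. \QED

\end{document}
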